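# SHARP CONDITIONS FOR STRONG CONVERGENCE OF THE INCREMENTAL GRADIENT PROJECTION ALGORITHM FOR AFFINELY CONSTRAINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient projection algorithm of Shi, Ansari, Wen and Yao for least squares problems over a finite intersection of closed affine subspaces of a Hilbert space, without assuming positive definiteness. The step sizes tend to zero and are not summable. For problems with zero residual, we prove strong convergence whenever the step sizes are nonincreasing or are $O(1/n)$. Both hypotheses are sharp: if either is relaxed by a factor tending to infinity, however slowly, convergence can be merely weak on a problem with two linear constraint sets. For fixed constraint sets, strong convergence holds for all zero residual objectives and all step sizes of the above kind if and only if the sum of the normal spaces is closed. The convergence results extend to nonzero residuals when Lagrange multipliers exist and the step sizes are square summable. As a by-product, we obtain a decreasing sequence of positive contractions whose product, taken in a permuted order, does not converge strongly.

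**Keywords.** Incremental gradient projection algorithm; Constrained least squares problem; Strong convergence; Step size; Products of positive contractions.

**2020 Mathematics Subject Classification.** 90C25, 65K10, 47J25, 47H09, 46C05.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $C_1,\dots,C_N$ be closed convex subsets of $H$ with a common point, and let $f_1,\dots,f_M$ be convex functions on $H$ with Lipschitz continuous gradients. Consider the problem

$$\min f(x):=\sum_{j=1}^M f_j(x)\quad\text{subject to}\quad x\in C:=\bigcap_{i=1}^N C_i, \tag{1.1}$$

and denote its solution set by $S$. Bounded linear operators $A_j$ on $H$ and vectors $b_j\in H$ give the constrained least squares problem

$$\min \frac12\sum_{j=1}^M\|A_jx-b_j\|^2\quad\text{subject to}\quad x\in C. \tag{1.2}$$

We call (1.2) *affine* if every $C_i$ is a closed affine subspace, and *consistent* if some $x\in C$ satisfies $A_jx=b_j$ for all $j$.

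Shi, Ansari, Wen and Yao [16] proposed to solve (1.1) by following each cycle of Bertsekas's hybrid incremental gradient method [7] with an average of the projections onto the sets $C_i$ (Algorithm 3.1 below). Their Theorem 3.2 asserts strong convergence for (1.2) when $\sum_jA_j^*A_j\ge cI$ for some $c>0$ and the step sizes satisfy only

$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \sum_{n\ge1}\alpha_n=\infty. \tag{1.3}$$

We call a sequence satisfying (1.3) *diminishing*. Strong monotonicity plays the same role for Yamada's hybrid steepest descent method [17]. Without such a hypothesis, the general convergence theorems for related penalty schemes give weak convergence; see [3, 8].

Positive definiteness excludes every ill-posed problem, so one would like to know when it can be dropped. For arbitrary convex sets it cannot, whatever the step sizes. Indeed, for $f=0$ the algorithm is the method of averaged projections, which may fail to converge in norm [6]. That counterexample is nonlinear. In the affine case, the powers of a single averaged linear operator converge strongly [4], but here the operator changes with $\alpha_n$.

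Products of varying operators are delicate. Arbitrary products of finitely many orthogonal projections converge weakly [1], and quasi-periodic products converge strongly [15]. Paszkiewicz [14] found a product of five projections that diverges in norm, and Kopecká and Müller [12] reduced the number to three; see also [11, 13]. These examples depend on a free choice of the order of the operators. In the algorithm of [16] the order is fixed, every operator acts in every cycle, and only one scalar varies.

We show that this scalar is enough to destroy strong convergence, and we find sharp conditions which prevent it from doing so. Put $s_n=\alpha_1+\dots+\alpha_n$. For consistent affine problems and diminishing step sizes, we prove the following.

1. The iterates converge strongly whenever
$$\sum_{n\ge1}\min\Big\{\frac1n,\frac{\alpha_n}{s_n}\Big\}=\infty. \tag{1.4}$$
This covers all nonincreasing step sizes and all step sizes that are $O(1/n)$ (Theorem 3.1 and Corollary 3.1).
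2. Given the sets $C_i$, strong convergence holds for all objectives and step sizes if and only if $\sum_i(C_i-C_i)^\perp$ is closed (Theorem 3.2).
3. A bound $\alpha_n\le a_n$ with $\{a_n\}$ nonincreasing guarantees strong convergence on all problems if and only if $a_n=O(1/n)$. A bound $\alpha_n\le K_n\min_{m\le n}\alpha_m$ with $\{K_n\}$ nondecreasing does so if and only if $\{K_n\}$ is bounded. Moreover, every diminishing sequence has a rearrangement for which strong convergence fails on some problem, so no condition such as $\sum\alpha_n^2<\infty$ suffices (Theorem 3.3).

Theorem 3.1 also covers nonzero residuals and certain nonlinear problems, provided that Lagrange multipliers exist and $\sum\alpha_n^2<\infty$. We do not claim that (1.4) is necessary for an individual sequence.

The convergence proof combines the reflection argument of Bruck [9] for even functions with the selection of suitable terminal indices. A closely related result is the theorem of Ando, Miyamoto and Ozawa [2] on products of a decreasing sequence of positive contractions. Example 4.2 shows that their theorem does not survive a permutation of the factors.

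The counterexamples take two devices from [12, 14]: turning a vector through a right angle by many small projections, and producing a projection from two almost parallel subspaces. The new ingredient is a way of selecting these projections through the step sizes alone. A stretch of iterations has a length and a sum of step sizes, and stretches for which these pairs of numbers are strongly incomparable can be made to act as independent projections.

## 2. PRELIMINARIES

For a nonempty closed convex set $K$, we write $P_K$, $d_K$ and $N_K$ for its projection, distance function and normal cone. Fix weights $\beta_i>0$ with $\sum_i\beta_i=1$ and put

$$\phi=\frac12\sum_{i=1}^N\beta_i\,d_{C_i}^2 .$$

This function is convex, and $\nabla\phi=I-\sum_i\beta_iP_{C_i}$ is $1$-Lipschitz. The family $\{C_i\}$ is *boundedly linearly regular* if, on each bounded set, $d_C^2\le c\,\phi$ for some constant $c$.

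Positive operators are understood to be self-adjoint. For a positive operator $R$ we use the seminorm $|x|_R=\langle Rx,x\rangle^{1/2}$. If $0\le R\le I$, then

$$\|(I-R)x\|^2\le\|x\|^2-|x|_R^2,\qquad |(I-R)x|_R\le|x|_R,\qquad \|Rx\|\le|x|_R. \tag{2.1}$$

The operator $x\mapsto\langle x,g\rangle g$ is denoted by $g\otimes g$.

**Lemma 2.1.** [5, Theorem 18.15] *If $F:H\to\mathbb R$ is convex and $\nabla F$ is $L$-Lipschitz, then for all $x,y\in H$,*
$$\frac1{2L}\|\nabla F(x)-\nabla F(y)\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\frac L2\|x-y\|^2 .$$

**Lemma 2.2.** *If $\alpha_n>0$ and $\sum\alpha_n=\infty$, then $\sum\alpha_n/s_n=\infty$.*

*Proof.* For each $m$ we have $\sum_{m<n\le t}\alpha_n/s_n\ge1-s_m/s_t$, which tends to $1$ as $t\to\infty$. □

**Lemma 2.3.** *Let $C_1,\dots,C_N$ be closed linear subspaces and let $B=I-\sum_i\beta_iP_{C_i}$. If $\sum_iC_i^\perp$ is closed, then $d_C^2\le c\,\phi$ on $H$ for some $c$. Otherwise the spectrum of $B$ contains a sequence of positive numbers tending to zero.*

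*Proof.* Define $U:\bigoplus_iC_i^\perp\to H$ by $U(w_1,\dots,w_N)=\sum_i\sqrt{\beta_i}\,w_i$. Then $B=UU^*$, $\ker B=C$ and $|x|_B^2=2\phi(x)$. By the closed range theorem, the range $\sum_iC_i^\perp$ of $U$ is closed if and only if $U^*$ is bounded below on $C^\perp$. This is equivalent both to $d_C^2\le c\,\phi$ and to $0$ not being an accumulation point of the spectrum of $B$. □

The next lemma is the standard model for a pair of subspaces [10].

**Lemma 2.4.** *Let $0\le B_0\le I$ act on a Hilbert space $H_0$. There are closed linear subspaces $C_1,C_2$ of $H_0\oplus H_0$ such that*
$$I-\tfrac12(P_{C_1}+P_{C_2})=B_0\oplus(I-B_0).$$

*Proof.* Take the ranges of the isometries $V_\pm x=\big((I-B_0)^{1/2}x,\ \pm B_0^{1/2}x\big)$. The corresponding projections are $V_\pm V_\pm^*$, and their off-diagonal entries cancel in the average. □

**Lemma 2.5.** *Suppose that $0\le R_i'\le R_i\le I$ and*
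$$\delta_{i+1}=(I-R_i)\delta_i-R_i'z_i+\eta_i,\qquad 0\le i<t.$$
*Then*
$$\|\delta_t\|\le\|\delta_0\|+\Big(2\sum_{i<t}|z_i|_{R_i'}^2\Big)^{1/2}+\sum_{i<t}\|\eta_i\| .$$

*Proof.* By (2.1) and the Cauchy–Schwarz inequality for $R'$,
$$\|(I-R)\delta-R'z\|^2\le\|\delta\|^2-|\delta|_R^2+2|z|_{R'}|\delta|_R+|z|_{R'}^2\le\|\delta\|^2+2|z|_{R'}^2 .$$
The claim follows by induction, because $\big((a+\sqrt b)^2+c\big)^{1/2}\le a+\sqrt{b+c}$ for $a,b,c\ge0$. □

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

We begin with the algorithm of [16].

**Algorithm 3.1.** Fix $\mu\ge0$ and $x_1\in H$. For $n\ge1$, compute

$$\begin{cases}x_{n,0}=x_n,\\[2pt] x_{n,j}=x_n-\alpha_n\sum_{k=1}^j\omega_{k,j}(\mu)\nabla f_k(x_{n,k-1}),\quad j=1,\dots,M,\\[2pt] x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}(x_{n,M}),\end{cases} \tag{3.1}$$

where
$$\omega_{k,j}(\mu)=\frac{1+\mu+\dots+\mu^{j-k}}{1+\mu+\dots+\mu^{M-k}} .$$

**Remark 3.1.** We use only that $0\le\omega_{k,j}\le1$ and $\omega_{k,M}=1$. If $M=1$, $f(x)=\frac12\|Q^{1/2}x\|^2$ with $Q$ positive, and the $C_i$ are linear subspaces, then (3.1) becomes

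$$x_{n+1}=(I-B)(I-\alpha_nQ)x_n, \tag{3.2}$$

with $B$ as in Lemma 2.3.

A point $x^*\in C$ is a *Kuhn–Tucker point* if there are multipliers $\nu_i\in N_{C_i}(x^*)$ such that

$$\nabla f(x^*)+\sum_{i=1}^N\beta_i\nu_i=0. \tag{3.3}$$

Such a point belongs to $S$. Put
$$D(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\ge0 .$$
We say that (1.1) is *balanced at $x^*$* if, for some $\kappa\in(0,1]$, the map $x\mapsto x^*-\kappa(x-x^*)$ sends each $C_i$ into itself and does not increase $D$.

An affine problem (1.2) is balanced at every feasible point, with $\kappa=1$. If it is consistent, then every solution is a Kuhn–Tucker point at which all the gradients $\nabla f_j$ vanish.

**Proposition 3.1.** *Let each $\nabla f_j$ be $L$-Lipschitz, and let (1.1) be balanced at a Kuhn–Tucker point $x^*$. Put*
$$V_n(z)=\|x_n-z\|^2+\phi(x_n),\qquad \Gamma=12M\sum_{j=1}^M\|\nabla f_j(x^*)\|^2+4\sum_{i=1}^N\beta_i\|\nu_i\|^2 .$$
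*If $\alpha_n\le1/(24ML)$, then for every $z\in H$,*

$$V_{n+1}(z)+\phi(x_{n+1})+\alpha_nD(x_n)\le V_n(z)+3\phi(z)+2\alpha_nD(z)+\Gamma\alpha_n^2. \tag{3.4}$$

*Proof.* We may assume that $x^*=0$. Write $\alpha=\alpha_n$, $x=x_n$, $y=x_{n,M}$ and $G=\sum_j\|\nabla f_j(x_{n,j-1})\|$.

Since $\|x_{n,j}-x\|\le\alpha G$, we have $G\le\sum_j\|\nabla f_j(x)\|+ML\alpha G$, and so $G\le2\sum_j\|\nabla f_j(x)\|$. Lemma 2.1 then gives
$$G^2\le16ML\,D(x)+8M\sum_j\|\nabla f_j(0)\|^2 .$$
By convexity and Lemma 2.1,
$$\langle\nabla f_j(x_{n,j-1}),x-z\rangle\ge f_j(x)-f_j(z)-\tfrac L2\alpha^2G^2 .$$
Since $y=x-\alpha\sum_j\nabla f_j(x_{n,j-1})$, it follows that

$$\begin{aligned}\|y-z\|^2&\le\|x-z\|^2+2\alpha\big(f(z)-f(x)\big)+\tfrac32\alpha^2G^2\\ &\le\|x-z\|^2+2\alpha\big(f(z)-f(x)\big)+\alpha D(x)+12M\alpha^2\sum_j\|\nabla f_j(0)\|^2 .\end{aligned} \tag{3.5}$$

The inclusion $-\kappa C_i\subset C_i$ forces $\nu_i\perp C_i$. Hence, by (3.3), every $w\in H$ satisfies
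$$2\alpha|\langle\nabla f(0),w\rangle|\le2\alpha\sum_i\beta_i\|\nu_i\|\,d_{C_i}(w)\le\phi(w)+2\alpha^2\sum_i\beta_i\|\nu_i\|^2 .$$
Applying this to $w=x$ and $w=z$, we get

$$2\alpha\big(f(z)-f(x)\big)\le2\alpha\big(D(z)-D(x)\big)+\phi(z)+\phi(x)+4\alpha^2\sum_i\beta_i\|\nu_i\|^2. \tag{3.6}$$

Finally, $x_{n+1}=y-\nabla\phi(y)$. By Lemma 2.1 and the convexity of $\phi$,

$$2\phi(x_{n+1})\le2\phi(y)-\|\nabla\phi(y)\|^2\le2\phi(z)+\|y-z\|^2-\|x_{n+1}-z\|^2. \tag{3.7}$$

Combining (3.5), (3.6) and (3.7) gives (3.4). □

**Theorem 3.1.** *Let (1.1) be balanced at a Kuhn–Tucker point $x^*$, and let $\{x_n\}$ be generated by Algorithm 3.1 with diminishing step sizes. Assume that $\sum\alpha_n^2<\infty$, or that $\nabla f_j(x^*)=0$ for all $j$. Assume also one of the following:*

(a) *the step sizes satisfy (1.4);*

(b) *the family $\{C_i\}$ is boundedly linearly regular.*

*Then $\{x_n\}$ converges strongly to a point of $S$. For an affine problem (1.2), the limit is $P_Sx_1$.*

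*Proof.* Let $x^*=0$. If all $\nabla f_j(0)$ vanish, take $\nu_i=0$, so that $\Gamma=0$. In either case $\sum_n\Gamma\alpha_n^2<\infty$, and (3.4) holds for all large $n$. Taking $z=0$, we find that

$$\sum_n\big(\phi(x_n)+\alpha_nD(x_n)\big)<\infty \tag{3.8}$$

and that $\rho=\lim_n\|x_n\|$ exists.

We claim that there are points $z_t$, indexed by an infinite set $\mathcal T\subset\mathbb N$, such that

$$\|z_t-x_t\|\to0\quad\text{and}\quad t\,\phi(z_t)+s_tD(z_t)\to0\qquad(t\to\infty,\ t\in\mathcal T). \tag{3.9}$$

In case (a), take $z_t=x_t$. By (3.8),
$$\sum_n\min\Big\{\frac1n,\frac{\alpha_n}{s_n}\Big\}\big(n\phi(x_n)+s_nD(x_n)\big)<\infty,$$
so the claim follows from (1.4).

In case (b), take $z_t=P_Cx_t$. Then $\phi(z_t)=0$, and $\sum_n\|z_n-x_n\|^2<\infty$ by (3.8). Lemma 2.1, applied to $D$, gives $D(z_n)\le2D(x_n)+ML\|z_n-x_n\|^2$. Thus $\sum_n\alpha_nD(z_n)<\infty$, and Lemma 2.2 yields $\liminf_n s_nD(z_n)=0$. This proves the claim.

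Because the problem is balanced, $\phi(-\kappa z_t)\le\phi(z_t)$ and $D(-\kappa z_t)\le D(z_t)$. Fix a large $m$, and sum (3.4) with $z=-\kappa z_t$ over $m\le n<t$. By (3.9),
$$(1+\kappa)^2\|x_t\|^2\le\|x_m+\kappa x_t\|^2+\varepsilon_m+o(1)\qquad(t\to\infty,\ t\in\mathcal T),$$
where $\varepsilon_m=\phi(x_m)+\sum_{n\ge m}\Gamma\alpha_n^2\to0$. The identity
$$\|x_m+\kappa x_t\|^2-(1+\kappa)^2\|x_t\|^2=(1+\kappa)\big(\|x_m\|^2-\|x_t\|^2\big)-\kappa\|x_m-x_t\|^2$$
now gives
$$\kappa\limsup_{t\in\mathcal T}\|x_m-x_t\|^2\le(1+\kappa)\big(\|x_m\|^2-\rho^2\big)+\varepsilon_m .$$
The right-hand side tends to zero as $m\to\infty$, so $\{x_n\}$ is a Cauchy sequence.

By (3.9), its limit $\bar x$ satisfies $\phi(\bar x)=D(\bar x)=0$. Hence $\bar x\in C$. Since $\nabla f(0)\perp C$, we have $f(\bar x)=f(0)$, so $\bar x\in S$.

For an affine problem (1.2), $S=C\cap\bigcap_j\ker A_j$. All gradients $\nabla f_j(x)$ and all vectors $P_{C_i}x-x$ are orthogonal to this subspace. Thus $P_Sx_n$ is constant, and $\bar x=P_Sx_1$. □

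We call a diminishing sequence *safe* if, with these step sizes, Algorithm 3.1 converges strongly for every consistent affine problem (1.2) in every Hilbert space, and for all $\mu$, $\beta_i$ and $x_1$.

**Corollary 3.1.** *A diminishing sequence with $n\alpha_n=O(s_n)$ satisfies (1.4), and is therefore safe. This applies if $\alpha_n=O(1/n)$, and it applies if $\alpha_n\le K\min_{m\le n}\alpha_m$ for some constant $K$.*

*Proof.* The terms of (1.4) are bounded below by a positive multiple of $\alpha_n/s_n$. Apply Lemma 2.2 and Theorem 3.1. □

We now turn to the converse statements. Let $k_0$ be an even integer, and order the pairs
$$p=(k,r),\qquad k\ge k_0,\quad 1\le r\le k^2,$$
lexicographically. The pairs with first entry $k$ form *block $k$*. Two distinct pairs are *neighbors* if their first entries differ by at most one. A pair in block $k$ has at most $4k^2$ neighbors.

**Definition 3.1.** A sequence $\{\alpha_n\}\subset[0,1]$ is *separated, with scales $(T_p,W_p)$*, if $\mathbb N$ can be divided into consecutive intervals $I_p$, called *runs*, such that the following hold for each $p=(k,r)$.

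(S1) The run $I_p$ consists of $k^{18}$ consecutive intervals, called *pieces*. Each piece has $T_p$ elements, and the sum of the $\alpha_n$ over each piece lies in $[W_p,2W_p]$.

(S2) $T_p\ge2^k$ and $W_p\ge2^k$.

(S3) $\min\{T_p/T_q,\ W_p/W_q\}\le2^{-k}$ for every neighbor $q$ of $p$.

An operator $B$ with $0\le B\le I$ *fits* these scales if there are an orthonormal system $\{e_k\}_{k\ge k_0}\cup\{h_p\}$ and numbers $\lambda_p\in[1/T_p,2/T_p]$ such that, for each $p=(k,r)$,

$$\max\big\{\|Bh_p-\lambda_ph_p\|,\ |e_k|_B^2,\ |e_{k+1}|_B^2\big\}\le\frac{2^{-k}}{T_p}. \tag{3.10}$$

**Proposition 3.2.** *Let $k_0$ exceed a suitable absolute constant. Suppose that $\{\alpha_n\}$ is separated and that $B$ fits its scales. Then there are a positive operator $Q$ with trace at most $1/2$ and a vector $x_1$ such that the sequence (3.2) converges weakly to a point of $\ker B\cap\ker Q$, but does not converge strongly.*

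*Proof.* Put $\tau_k=\pi/(2k^2)$. For $p=(k,r)$ define $\theta_p=k^{-8}$ and
$$v_p=\cos(r\tau_k)e_k+\sin(r\tau_k)e_{k+1},\qquad u_p=\sin(r\tau_k)e_k-\cos(r\tau_k)e_{k+1},\qquad g_p=h_p+\theta_pu_p .$$
Let
$$Q=\sum_p\frac1{W_p}\,g_p\otimes g_p,\qquad x_1=e_{k_0}.$$
By (S2), the trace of $Q$ is at most $\sum_{k\ge k_0}2k^22^{-k}\le1/2$. In particular, each factor $(I-B)(I-\alpha_nQ)$ has norm at most one. Let $\Psi_p$ be the product of these factors over the run $I_p$, in the order prescribed by (3.2). The main point is the estimate

$$\|\Psi_pw-\langle w,v_p\rangle v_p\|\le k^{-4}\quad\text{for all unit vectors } w\in E:=\operatorname{span}\{e_k,e_{k+1}\}. \tag{3.11}$$

We prove it in Steps 1–3. There $p=(k,r)$ is fixed, the subscript $p$ is omitted, and $m=k^{18}$.

*Step 1: a three-dimensional reference orbit.* Starting from $w$ at the first index of the run, define
$$\xi_n'=\xi_n-\frac{\alpha_n}W\langle\xi_n,g\rangle g,\qquad \xi_{n+1}=\xi_n'-\lambda\langle\xi_n',h\rangle h .$$
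This orbit lies in $X=\operatorname{span}\{v,u,h\}$, and its $v$-component is constant. By (2.1), all its points have norm at most one, and

$$\|\xi_{n+1}\|^2\le\|\xi_n\|^2-\ell_n,\qquad\text{where}\quad \ell_n=\frac{\alpha_n}W\langle\xi_n,g\rangle^2+\lambda\langle\xi_n',h\rangle^2. \tag{3.12}$$

Consider one piece. Let $\xi$ be the point at its beginning, and let $\ell$ be the sum of the $\ell_n$ over it. Over the piece, both $\sum\alpha_n/W$ and $\sum\lambda$ lie in $[1,2]$.

Since $\|g\|^2\le2$, the Cauchy–Schwarz inequality shows that the orbit travels a distance at most $4\sqrt\ell$ during the piece. Moreover, some point of the piece satisfies $|\langle\cdot,g\rangle|\le\sqrt\ell$, and some point satisfies $|\langle\cdot,h\rangle|\le\sqrt\ell$. Therefore
$$|\langle\xi,h\rangle|\le5\sqrt\ell,\qquad|\langle\xi,g\rangle|\le7\sqrt\ell,\qquad\theta|\langle\xi,u\rangle|\le12\sqrt\ell .$$
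It follows that $\ell\ge\frac{\theta^2}{169}\big(\langle\xi,u\rangle^2+\langle\xi,h\rangle^2\big)$. By (3.12), each piece multiplies the squared norm of the component orthogonal to $v$ by at most $1-\theta^2/169$. Hence the point $\xi_{\rm end}$ reached after the run satisfies

$$\|\xi_{\rm end}-\langle w,v\rangle v\|\le(1-\theta^2/169)^{m/2}\le\exp(-k^2/338). \tag{3.13}$$

*Step 2: a correction for the neighboring runs.* Let $\mathcal A$ be the set of neighbors $q$ of $p$ with $T/T_q\le2^{-k}$. For $\xi\in X$ put
$$Z\xi=-\sum_{q\in\mathcal A}\theta_q\langle\xi,u_q\rangle h_q,\qquad J\xi=\xi+Z\xi .$$
Every neighbor satisfies $\theta_q\le2\theta$, since $k_0$ is large. Consequently
$$\|Z\|\le4k^{-7},\qquad Zh=0,\qquad\langle J\xi,g\rangle=\langle\xi,g\rangle .$$

Let $Q'=Q-W^{-1}g\otimes g$, and let $q\ne p$. If $q\in\mathcal A$, then $\langle J\xi,g_q\rangle=0$ by the definition of $Z$. The same holds if $q$ is not a neighbor, because then $u_q\perp E$. For each remaining $q$ we have $\langle J\xi,g_q\rangle=\theta_q\langle\xi,u_q\rangle$, and $1/W_q\le2^{-k}/W$ by (S3). Thus

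$$|J\xi|_{Q'}^2\le\frac{2^{-k}}W\qquad(\xi\in X,\ \|\xi\|\le1). \tag{3.14}$$

For $q\in\mathcal A$, (3.10) gives $|h_q|_B^2\le3/T_q\le3\cdot2^{-k}/T$. Using (3.10) also for $e_k$ and $e_{k+1}$, we obtain

$$|J\zeta|_B\le\big(2+8\sqrt3\,k^2\theta\big)\Big(\frac{2^{-k}}T\Big)^{1/2}\le3\Big(\frac{2^{-k}}T\Big)^{1/2}\qquad(\zeta\in E,\ \|\zeta\|\le1). \tag{3.15}$$

*Step 3: comparison with the true orbit.* Let $w_n'=(I-\alpha_nQ)w_n$ and $w_{n+1}=(I-B)w_n'$, again starting from $w$ at the first index of the run. Put $\delta_n=w_n-J\xi_n$ and $\delta_n'=w_n'-J\xi_n'$. We have
$$\alpha_nQJ\xi_n=\alpha_nQ'J\xi_n+(\xi_n-\xi_n'),\qquad J\xi_n'=JP_E\xi_n'+\langle\xi_n',h\rangle h,$$
and therefore
$$\begin{aligned}\delta_n'&=(I-\alpha_nQ)\delta_n-\alpha_nQ'J\xi_n+Z(\xi_n-\xi_n'),\\ \delta_{n+1}&=(I-B)\delta_n'-BJP_E\xi_n'-\langle\xi_n',h\rangle(Bh-\lambda h).\end{aligned}$$

We apply Lemma 2.5 to these half-steps, with $(R,R')$ equal alternately to $(\alpha_nQ,\alpha_nQ')$ and $(B,B)$. The run has $mT$ indices, and its step sizes sum to at most $2mW$. By (3.14) and (3.15), the squared seminorms in the lemma sum to at most $11m2^{-k}$. By (3.10), the norms of the terms containing $Bh-\lambda h$ sum to at most $m2^{-k}$. Finally, $Zg=\theta Zu$ and $\sum_n\ell_n\le1$, so
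$$\sum_n\|Z(\xi_n-\xi_n')\|\le\theta\|Z\|\sum_n\frac{\alpha_n}W|\langle\xi_n,g\rangle|\le\theta\|Z\|\sqrt{2m}\le6k^{-6}.$$
The initial error is at most $\|Z\|$, and so is $\|J\xi_{\rm end}-\xi_{\rm end}\|$. Together with (3.13), this gives
$$\|\Psi_pw-\langle w,v\rangle v\|\le8k^{-7}+\big(22k^{18}2^{-k}\big)^{1/2}+k^{18}2^{-k}+6k^{-6}+\exp(-k^2/338).$$
For large $k_0$, this proves (3.11).

*Step 4: there is no strong limit.* Put $v_{(k,0)}=e_k$. Then
$$\langle v_{(k,r-1)},v_{(k,r)}\rangle=\cos\tau_k,\qquad v_{(k,k^2)}=e_{k+1}=v_{(k+1,0)}.$$
Apply (3.11) to the successive runs and use $\|\Psi_p\|\le1$. The iterate reached after block $k$ lies within
$$\sum_{i\ge k_0}i^2\big(i^{-4}+1-\cos\tau_i\big)\le\sum_{i\ge k_0}3i^{-2}\le\frac14$$
of $e_{k+1}$. The vectors $e_k$ are orthonormal, so $\{x_n\}$ is not a Cauchy sequence.

*Step 5: weak convergence.* By (2.1),
$$\sum_n\big(\alpha_n|x_n|_Q^2+|x_{n+1}|_B^2\big)<\infty .$$
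In particular, every weak cluster point lies in $\ker B$. Suppose that $x_{n_i}\rightharpoonup\bar x$. Since $\sum\alpha_n=\infty$, we can choose an interval starting at $n_i$ over which the step sizes sum to a number in $[1,2]$. Let $n_i'$ minimize $|x_n|_Q$ on this interval. Then $|x_{n_i'}|_Q\to0$, and
$$\|P_{\ker B}(x_{n_i'}-x_{n_i})\|\le\sum_{n_i\le n<n_i'}\alpha_n\|Qx_n\|\le\Big(2\sum_{n\ge n_i}\alpha_n|x_n|_Q^2\Big)^{1/2}\to0 .$$
Thus any weak cluster point of $\{x_{n_i'}\}$ lies in $\ker B\cap\ker Q$ and equals $\bar x$. The projection of $x_n$ onto $\ker B\cap\ker Q$ does not depend on $n$, so $\bar x$ is uniquely determined. □

To produce scales satisfying (S3), we use a second order $\prec$ on the pairs. For $l=k_0/2,\,k_0/2+1,\dots$ in turn, list first block $2l+1$ with $r$ decreasing, and then block $2l$ with $r$ increasing. Write $p\prec q$ if $p$ is listed before $q$.

**Lemma 3.1.** *Let $k_0$ be large. Let $\{\Lambda_l\}$ and $\{\Sigma_l\}$ be nondecreasing sequences with $\Lambda_l,\Sigma_l\ge2^{l^4}$, where each $\Lambda_l$ is a power of two. For $p=(k,r)$ put*

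$$T_p=\Lambda_{\lfloor k/2\rfloor}\,2^{(-1)^kkr},\qquad W_p=\Sigma_{\lceil k/2\rceil}\,2^{-(-1)^kkr}. \tag{3.16}$$

*Then the $T_p$ are integers and (S2) holds. For every neighbor $q$ of $p$,*
$$W_p/W_q\le2^{-k}\ \text{ if } q\prec p,\qquad T_p/T_q\le2^{-k}\ \text{ if } p\prec q .$$
*In particular, (S3) holds.*

*Proof.* The first assertions follow from $kr\le k^3$ and $\lfloor k/2\rfloor^4\ge k^3+k$. Within a block, the two inequalities are immediate from (3.16).

In the order $\prec$, an odd block precedes both adjacent even blocks. If $k$ is even and $q$ lies in block $k\pm1$, then $W_p\le2^{-k}\Sigma_{k/2}\le2^{-k}W_q$. If $k$ is odd and $q$ lies in block $k\pm1$, then $T_p\le2^{-k}\Lambda_{(k-1)/2}\le2^{-k}T_q$. □

We can now identify the constraint sets for which the step sizes need no further restriction.

**Theorem 3.2.** *Let $C_1,\dots,C_N$ be closed affine subspaces of $H$ with a common point, and fix $\mu$ and the weights $\beta_i$. The following statements are equivalent.*

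(a) *The subspace $\sum_{i=1}^N(C_i-C_i)^\perp$ is closed.*

(b) *Algorithm 3.1 converges strongly for every consistent problem (1.2) over these sets, all diminishing step sizes and every $x_1$.*

(c) *Algorithm 3.1 converges strongly for every solvable problem (1.2) over these sets, all square summable diminishing step sizes and every $x_1$.*

*If (a) fails, there are a consistent problem with $M=1$ and $A_1$ Hilbert–Schmidt, square summable diminishing step sizes, and a starting point for which the iterates converge weakly but not strongly.*

*Proof.* After a translation, the $C_i$ are linear subspaces.

Assume (a). The family is boundedly linearly regular by Lemma 2.3. Every solution $x^*$ satisfies $\nabla f(x^*)\in C^\perp=\sum_iC_i^\perp$, so it is a Kuhn–Tucker point. Hence (b) and (c) follow from Theorem 3.1.

It remains to prove the last assertion. Suppose that (a) fails, and let $B=I-\sum_i\beta_iP_{C_i}$. By Lemma 2.3, the spectrum of $B$ contains a sequence in $(0,1)$ that decreases strictly to zero. Surround its terms by pairwise disjoint open intervals, and divide the terms into two infinite sets $\Omega_1$ and $\Omega_2$.

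Define $W_p$ by (3.16) with $\Sigma_l=2^{l^4}$. Proceeding along $\prec$, choose for each $p=(k,r)$ a point $\lambda_p\in\Omega_1$ so small that $T_p=\lceil1/\lambda_p\rceil$ satisfies
$$T_p\ge2^kW_p^2\qquad\text{and}\qquad T_p\ge2^{k+1}T_q\quad\text{for all } q\prec p .$$
These inequalities and the assertions about $W_p$ in Lemma 3.1 give (S2) and (S3). Let the run $I_p$ have $k^{18}T_p$ elements, and put $\alpha_n=W_p/T_p$ on it. This sequence is separated and not summable, and
$$\sum_n\alpha_n^2=\sum_pk^{18}\,\frac{W_p^2}{T_p}\le\sum_kk^{20}2^{-k}<\infty .$$

Choose each $h_p$ as a unit vector in the spectral subspace of $B$ for a sufficiently small interval around $\lambda_p$. Choose the $e_k$ in the same way from distinct, sufficiently small points of $\Omega_2$; each $e_k$ is subject to only finitely many of the conditions (3.10). The intervals are disjoint, so these vectors are orthonormal. Thus $B$ fits the scales.

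Take $Q$ and $x_1$ from Proposition 3.2, and let $M=1$, $A_1=Q^{1/2}$ and $b_1=0$. The assertion follows from Remark 3.1. □

The next theorem shows that both special cases of Corollary 3.1 are sharp.

**Theorem 3.3.**

(a) *Let $\{a_n\}$ be positive and nonincreasing. All diminishing sequences with $\alpha_n\le a_n$ for every $n$ are safe if and only if $a_n=O(1/n)$.*

(b) *Let $\{K_n\}\subset[1,\infty)$ be nondecreasing. All diminishing sequences with $\alpha_n\le K_n\min_{m\le n}\alpha_m$ for every $n$ are safe if and only if $\{K_n\}$ is bounded.*

(c) *Every diminishing sequence has a rearrangement that is safe and a rearrangement that is not.*

(d) *For each $\gamma\in(0,1]$, there is a diminishing sequence with $\alpha_n=n^{-\gamma+o(1)}$ that is not safe.*

*In each negative assertion, the iterates converge weakly but not strongly on a problem with $M=1$ and $N=2$. In (a) and (b), the unsafe sequences can be taken square summable.*

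*Proof.* The positive assertions follow from Corollary 3.1; in (c), take the nonincreasing rearrangement.

For the negative assertions, it suffices to construct separated diminishing sequences with $k_0$ large. Indeed, given the scales, let $H_0$ have the orthonormal basis $\{e_k\}\cup\{h_p\}$, and put

$$B_0e_k=0,\qquad B_0h_p=h_p/T_p. \tag{3.17}$$

The operator $B_0\oplus(I-B_0)$ fits the scales. By Lemma 2.4 it comes from two subspaces with weights $1/2$, so Proposition 3.2 and Remark 3.1 apply. We use the scales (3.16), with $\Sigma_l=2^{l^4}$ in (a)–(c), and we refer to blocks $2l$ and $2l+1$ together as *stage $l$*.

For (a) and (b), put $\alpha_n=W_p/T_p$ on $I_p$, and choose the $\Lambda_l$ successively. Stage $l$ has $\pi_l\Lambda_l$ indices, and its step sizes lie in $[c_l/\Lambda_l,\ c_l'/\Lambda_l]$, where the positive numbers $\pi_l,c_l,c_l'$ do not depend on the choice of $\{\Lambda_l\}$. Fix a power of two $\Pi_l\ge2\pi_l$. For all sufficiently large $\Lambda_l$:

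- the squares of the step sizes of stage $l$ sum to at most $2^{-l}$;
- these step sizes are smaller than those of all earlier stages;
- every index of stage $l$ is at most $\Pi_l\Lambda_l$.

With these choices the sequence is separated, diminishing and square summable.

(a): Suppose that $\{na_n\}$ is unbounded. By monotonicity, it is unbounded along the powers of two. Hence there are arbitrarily large powers of two $\Lambda_l$ with $\Lambda_l\,a_{\Pi_l\Lambda_l}\ge c_l'$. For such a choice, every index $n$ of stage $l$ satisfies
$$\alpha_n\le c_l'/\Lambda_l\le a_{\Pi_l\Lambda_l}\le a_n .$$

(b): Suppose that $K_n\to\infty$, and require that $K_{\Lambda_l}\ge c_l'/c_l$. In block $2l$ the step sizes are nonincreasing, so $\alpha_n=\min_{m\le n}\alpha_m$ there. In block $2l+1$ we have $n\ge\Lambda_l$, and so
$$\alpha_n\le\frac{c_l'}{c_l}\min_{m\le n}\alpha_m\le K_n\min_{m\le n}\alpha_m .$$

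(c): A constant factor in the step sizes can be absorbed into the objective, so we may assume that all terms of the given sequence are at most $1$. Set aside an infinite subsequence with sum at most $1$. The remaining terms have infinite sum.

The numbers $W_p$ and the list of pieces do not depend on $\{\Lambda_l\}$. Assign the remaining terms, in order, to the successive pieces, moving to the next piece as soon as the assigned sum reaches the relevant $W_p$. Then choose $\Lambda_l$ so large that each piece of stage $l$ has more places than assigned terms. Fill the free places, in order, with the terms that were set aside.

Every term is used exactly once. The sum over each piece lies in $[W_p,W_p+2]\subset[W_p,2W_p]$. Hence this rearrangement is separated.

(d): Take $\Lambda_l=2^{l^5}$, $\Sigma_l=2^{(1-\gamma)l^5+l^4}$ and $\alpha_n=W_p/T_p$ on $I_p$. In stage $l$,
$$\log_2\alpha_n=-\gamma l^5+O(l^4),$$
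so all step sizes are at most $1$ if $k_0$ is large. In every stage after the first, $n\ge\Lambda_{l-1}$ and $\log_2n\le l^5+O(l^3)$. Hence $\log_2n=l^5+O(l^4)$, and $\log\alpha_n/\log n\to-\gamma$. □

**Remark 3.2.** A single set is always boundedly linearly regular. By Theorem 3.1, $N=2$ is therefore the smallest possible number of constraint sets in these counterexamples.

The failure is also not confined to one starting point. The vectors $x_1$ for which (3.2) converges strongly form a closed linear subspace. In Proposition 3.2 this subspace is proper, so strong convergence fails on an open dense set of starting points.

## 4. EXAMPLES

The first example shows that Theorem 3.1 needs a Kuhn–Tucker point, and not merely a solution.

**Example 4.1.** Let $\{\alpha_n\}\subset(0,1]$ be any diminishing sequence. On $H=\ell^2\oplus\ell^2$, take $M=1$ and
$$f(x,y)=\frac12\sum_{i\ge1}\big(4^{-i}x^{(i)}-2^{-i}\big)^2 .$$
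Let $C_1,C_2$ be given by Lemma 2.4 for $B_0=\operatorname{diag}(\lambda_i)$, where $0<\lambda_i<1$, and let $\beta_1=\beta_2=1/2$. Then $C=S=\{0\}$. Starting from the origin, the second component stays zero, and
$$x_{n+1}^{(i)}=(1-\lambda_i)\Big(x_n^{(i)}+\alpha_n16^{-i}\big(2^i-x_n^{(i)}\big)\Big).$$

If $\lambda_i$ were zero, this coordinate would increase to $2^i$. It would then exceed $2^{i-1}$ for all $n\ge n_i$, where we may take $n_1<n_2<\cdots$. By continuity, we can choose $\lambda_i>0$ so small that $x_n^{(i)}>2^{i-1}$ still holds for $n_i\le n\le n_{i+1}$. With this choice $\|x_n\|\to\infty$. The gradients remain bounded, because $0\le x_n^{(i)}\le2^i$.

For $\alpha_n=1/n$, this example also shows that [16, Theorem 3.1(b)] needs an additional hypothesis. The proof of [16, Proposition 3.1] discards the term $f(x_n)-f(x^*)$, which can be negative when $x_n\notin C$. No result of [16] has been used above.

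The second example concerns products of operators. Ando, Miyamoto and Ozawa [2] proved the following conjecture of Paszkiewicz: if $I\ge U_1\ge U_2\ge\dots\ge0$, then $U_n\cdots U_1$ converges in the strong operator topology. The order of the factors cannot be changed arbitrarily.

**Example 4.2.** *There are operators $I\ge U_1\ge U_2\ge\dots\ge0$ on $\ell^2$, a permutation $\sigma$ of $\mathbb N$ and a vector $y$ such that $U_{\sigma(n)}\cdots U_{\sigma(1)}y$ does not converge in norm.*

Use the scales (3.16) with $\Lambda_l=2^{l^5}$, $\Sigma_l=2^{l^4}$ and $k_0$ large. Then $W_p$ and $T_p/W_p$ are positive integers, and $T_p/W_p\to\infty$. On the run $I_p$, let the step sizes repeat the pattern $1,0,\dots,0$ of length $T_p/W_p$. This sequence is separated. Apply Proposition 3.2 to it, with the operator $B_0$ of (3.17).

Let $d_1,d_2,\dots$ be the lengths of the successive patterns, and put $R=(I-Q)^{1/2}$, which is invertible. The $n$th pattern applies $(I-B_0)^{d_n}R^2$ to the iterate $x$. It therefore applies the positive contraction
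$$\widetilde U_n=R(I-B_0)^{d_n}R$$
to $Rx$. Each block ends at the end of a pattern. By Step 4 of the proof of Proposition 3.2, the sequence $\widetilde U_n\cdots\widetilde U_1Rx_1$ does not converge in norm.

Since $d_n\to\infty$, the sequence $\{d_n\}$ has a nondecreasing rearrangement. The corresponding rearrangement $\{U_n\}$ of $\{\widetilde U_n\}$ is nonincreasing, and the assertion holds with $y=Rx_1$.

The orbit (3.2) in this example is a product of only two positive contractions, $I-B_0$ and $I-Q$, each of which differs from the identity by a trace class operator. Thus two positive contractions already admit a product that diverges in norm, whereas for orthogonal projections the least number is three [12].
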